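# Approximation by Superpositions of a Sigmoidal Function with Free Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the univariate estimates of Gao and Xu and of Lewicki and Marino hold in every dimension $d$, provided one counts knots instead of terms. Let $f$ lie in the closed convex hull of the continuous ridge functions of $\phi$-variation at most $C$. Then $f$ can be approximated uniformly on the cube, with error $O(\phi^{-1}(100Cd^2/n))$, by superpositions of any bounded sigmoidal function whose hyperplanes are spanned by $n$ freely chosen points. The number of terms may exceed $n$. For fixed $d$ and convex $\phi$, no family definable in an o-minimal structure achieves a better order with the same number of non-linear parameters, whatever its finite number of linear parameters. For such families we also find the exact optimal error for the critical Sobolev embeddings of integer order into $L_p$, $p<\infty$.

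**Keywords:** *Sigmoidal function, free knots, $\phi$-variation, uniform approximation, o-minimal structure*

**AMS subject classification:** 41A25, 41A30, 41A46, 03C64

## 0. Introduction

Fix a bounded function $g:\mathbb R\to\mathbb R$ which is *sigmoidal*, that is, tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Put $E=[0,1]^d$ and

$$G_n=\Big\{\sum_{i=0}^n c_i\,g(w_i\cdot x+b_i):\ w_i\in\mathbb R^d,\ b_i,c_i\in\mathbb R\Big\}.\tag{0.1}$$

Unless another norm is indicated, $\|\cdot\|$ and $\operatorname{dist}$ refer to the supremum norm on $E$. We write $H=1_{[0,\infty)}$, and $\phi$ always denotes an increasing homeomorphism of $[0,\infty)$.

Let $u$ be continuous on a compact interval. Its $\phi$-variation $V_\phi(u)$ is the supremum of $\sum\phi(|u(x_i)-u(x_{i-1})|)$ over all partitions. Let $\omega_k(u)$ be the minimum, over partitions into $k$ subintervals, of the largest oscillation of $u$ on a subinterval. Lewicki and Marino [14] introduced the property

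**(P)** $\quad\omega_k(u)\le\phi^{-1}(C/k)$ for all $k\in\mathbb N$,

which holds whenever $V_\phi(u)\le C$. For $d=1$ they deduced from it that $\operatorname{dist}(u,G_n)=O(\phi^{-1}(C/n))$. The rate $1/n$ for functions of bounded variation is due to Gao and Xu [7].

For general $d$, let $R(\phi,C)$ be the closed convex hull in $C(E)$ of the ridge functions $u(w\cdot x)$, where $|w|=1$ and $u$ has property (P) on the range of $w\cdot x$. For $\phi(t)=t$ this is, up to additive constants, Barron's class of continuous functions of bounded variation with respect to half-spaces. Barron [1, 2] obtained the rate $n^{-1/2}$ for it. For $g=H$ this was improved to $n^{-1/2-1/(2d)}$ in [17, 15], which is sharp up to logarithms [18]. So if $n$ counts terms, the rate of Gao and Xu is lost for $d\ge2$.

In one variable, however, $n$ also counts the *knots* $t_i$ of the sum $\sum c_ig(a(x-t_i))$. Apart from the common slope, these are the only parameters which enter non-linearly. We show that, read in this way, the univariate theorems hold in every dimension.

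For a finite set $A\subset\mathbb R^d$, let $\Lambda(A)$ consist of the affine functions $\ell(x)=w\cdot x+b$, $|w|=1$, which vanish at $d$ affinely independent points of $A$. Put

$$K_n=\Big\{c_0+\sum_{\ell\in\Lambda(A)}c_\ell\,g(a\ell(x)):\ |A|\le n,\ a>0,\ c_0,c_\ell\in\mathbb R\Big\}.\tag{0.2}$$

An element of $K_n$ may have many terms, but all its inner weights are determined by $nd+1$ numbers. Theorem 1.1 states that $K_n$ approximates $R(\phi,C)$ with error $O(\phi^{-1}(100Cd^2/n))$. For Barron's class and fixed $d$, this gives the rate $N^{-1}$ with $N$ non-linear parameters. Heaviside terms with independent inner weights give only $N^{-1/2-1/(2d)}$. The rate $N^{-1}$ extends to the convex hull of any bounded definable dictionary of continuous functions (Theorem 2.4).

Our lower bounds apply to all families definable in an o-minimal structure, which we call tame. These include networks of any fixed architecture with the usual non-periodic activations. In contrast to [5], the parameters need not depend continuously on $f$. For convex $\phi$ and fixed $d$, no tame family improves the order in Theorem 1.1, and for $d=1$ we find the exact optimum among tame families of continuous functions (Theorem 1.6 and Corollary 1.8). We also obtain a converse to [14] under changes of variable (Theorem 2.2), and exact values for the critical Sobolev and $BV$ embeddings into $L_p$, $p<\infty$ (Theorem 2.5).

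The closest earlier lower bounds are those of Sontag and Siegel. Sontag [22] showed by a dimension count that a definable family with $N$ parameters cannot shatter all generic sets of $2N+2$ points. Siegel [20] proved a related result for deep ReLU networks and applied it to the end point of the Sobolev embedding in the uniform norm. For sharpness results concerning $G_n$, see [9].

The upper bound is related to the low-crossing constructions of computational geometry [3]. The $\varepsilon$-nets of [10] would cost a logarithmic factor, and they lead to piecewise constant functions rather than sums of sigmoids. We use instead a lemma on stable committees due to Jiang, Munagala and Wang [13].

## 1. Main results

**Theorem 1.1.** *Let $g$ be a bounded sigmoidal function and $d,n\in\mathbb N$. Every $f\in R(\phi,C)$ satisfies*

$$\operatorname{dist}(f,K_n)\le(3+2\|g\|_\infty)\,\phi^{-1}\Big(\frac{100\,Cd^2}{n}\Big).\tag{1.1}$$

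The first lemma is the case of rankings in [13], with a weaker constant. We include the argument of that paper.

**Lemma 1.2.** *Let $I$ and $X\neq\emptyset$ be finite sets, $\nu$ a positive measure on $I$, and $t_i:X\to\mathbb R\cup\{+\infty\}$ for $i\in I$. Put $t_i(A)=\min_{a\in A}t_i(a)$ and $t_i(\emptyset)=+\infty$. For each real $k>0$ there is a set $A\subset X$ with $|A|\le k$ such that*

$$\nu\{i:t_i(x)<t_i(A)\}\le\frac{24\,\nu(I)}{k}\qquad(x\in X).\tag{1.2}$$

**Proof.** We use induction on $|I|$. The case $\nu(I)=0$ is trivial.

Let $j=\lfloor k/4\rfloor$. If $x_0,\dots,x_j$ are independent samples from any distribution on $X$, then by symmetry $t_i(x_0)<t_i(\{x_1,\dots,x_j\})$ has probability at most $1/(j+1)\le4/k$. The minimax theorem for finite games therefore gives a random set $B\subset X$ with $|B|\le j$ and

$$\sum_i\nu_i\,\mathbb P\big(t_i(x)<t_i(B)\big)\le\frac{4\nu(I)}k\qquad(x\in X).\tag{1.3}$$

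Let $\tau_i$ be a median of $t_i(B)$. For some value $B_0$ of $B$, the set $I_0=\{i:t_i(B_0)\le\tau_i\}$ has measure at least $\nu(I)/2$. If $i\in I_0$ and $t_i(x)<t_i(B_0)$, then $\mathbb P(t_i(x)<t_i(B))\ge\frac12$. By (1.3), for each $x$ these indices have measure at most $8\nu(I)/k$.

Apply the induction hypothesis to $I\setminus I_0$ and $3k/4$. It gives a set $B_1$ whose exceptional indices in $I\setminus I_0$ have measure at most $16\nu(I)/k$. Take $A=B_0\cup B_1$. ∎

The next lemma moves an arbitrary system of hyperplanes onto few knots, in such a way that only a small part of the system passes over any given point.

**Lemma 1.3.** *Let $(\xi_i)_{i\in I}$ be finitely many non-zero affine functions on $\mathbb R^d$, and let $\nu$ be a positive measure on $I$. Let $X\subset\mathbb R^d$ be finite and not contained in a hyperplane, and let $n\ge2d+2$. Then there are $A\subset X$ with $|A|\le n$ and $\ell_i\in\Lambda(A)$ such that*

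$$\nu\{i:\xi_i(x)\ell_i(x)<0\}\le\frac{48\,d^2}{n}\,\nu(I)\qquad(x\in X).\tag{1.4}$$

**Proof.** Let $A_0\subset X$ consist of $d+1$ affinely independent points, and put $k=(n-d-1)/d\ge n/(2d)$. We change the functions in $d$ stages, starting from $\eta_i=\xi_i$. Before stage $r$, each $\eta_i$ is a non-zero affine function which vanishes at $r-1$ affinely independent points of $A_0\cup\dots\cup A_{r-1}$. These points depend on $i$.

The affine functions vanishing at those points form a space of dimension $d+2-r\ge2$. Choose in it a function $\zeta_i$ linearly independent of $\eta_i$, and consider the rotation

$$\eta_{i,t}=\eta_i\cos t+\zeta_i\sin t.$$

If $\eta_i(x)=\zeta_i(x)=0$, put $t_i(x)=+\infty$. Otherwise let $t_i(x)$ be the unique $t\in[0,\pi)$ with $\eta_{i,t}(x)=0$. Let $A_r$ be the set given by Lemma 1.2, and replace $\eta_i$ by $\eta_{i,t_i^*}$, where $t_i^*=t_i(A_0\cup A_r)$.

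The number $t_i^*$ is finite, since $\eta_i$ does not vanish on all of $A_0$. At a point where this minimum is attained, $\eta_i$ and $\zeta_i$ are not both zero. That point therefore lies outside the affine hull of the previous $r-1$ points. So the new function is non-zero and vanishes at $r$ affinely independent knots.

Suppose that $t_i(x)\ge t_i^*$. If $\eta_i(x)\ne0$, the new value at $x$ has the same sign or is zero. If $\eta_i(x)=0$, then $\zeta_i(x)=0$ or $t_i^*=t_i(x)=0$, and the new value is again zero.

After stage $d$, divide $\eta_i$ by the length of its gradient. This gives $\ell_i\in\Lambda(A)$, where $A=A_0\cup\dots\cup A_d$ has at most $n$ points. By the preceding paragraph, $\xi_i(x)\ell_i(x)<0$ is possible only if $t_i(x)<t_i^*\le t_i(A_r)$ at some stage. By (1.2), such indices have measure at most $24d\,\nu(I)/k$. This proves (1.4). ∎

**Proof of Theorem 1.1.** We may assume that $f=\sum_j\lambda_ju_j(w_j\cdot x)$ is a finite convex combination. The oscillation of $f$ is at most $\phi^{-1}(C)$, so a constant gives (1.1) when $n<100d^2$. Suppose that $n\ge100d^2$, and put

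$$k=\Big\lceil\frac n{100d^2}\Big\rceil\le\frac n{50d^2},\qquad\eta=\phi^{-1}\Big(\frac Ck\Big),\qquad V=k\eta.$$

Interpolate $u_j$ linearly at the points of the partition given by (P). The error is at most $\eta$, and the interpolant has variation at most $V$. Fix $\varepsilon>0$, and approximate each interpolant within $\varepsilon$ by a step function with variation at most $V$ and jumps at most $\varepsilon$. We obtain

$$f_1=c_0+\sum_{i\in I}c_iH(\xi_i),\qquad\|f-f_1\|\le\eta+\varepsilon,\qquad\sum_{i\in I}|c_i|\le V,\tag{1.5}$$

with affine functions $\xi_i$. Put $\nu_i=|c_i|$.

The hyperplanes belonging to one $j$ are parallel and distinct. Hence there is $r>0$ such that any ball of radius $r$ meets at most one of them for each $j$. The indices whose hyperplanes meet such a ball then have measure at most $\sum\lambda_j\varepsilon=\varepsilon$.

Let $X$ be the set of points of the lattice $\rho\mathbb Z^d$ within distance $r$ of $E$, and put $X_x=\{y\in X:|y-x|\le r\}$. Choose $\rho$ so small that $X$ spans $\mathbb R^d$ affinely and

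$$|\{y\in X_x:w\cdot(y-x)<-\rho\}|\ge0.48\,|X_x|>0\qquad(x\in E,\ |w|=1).\tag{1.6}$$

This is possible because the proportion in question tends to $\frac12$ as $\rho\to0$, uniformly in $x$ and $w$. Take $A$ and $\ell_i$ from Lemma 1.3, and set

$$P=c_0+\sum_{i\in I}c_i\,g(a\ell_i)\in K_n,$$

where $a$ is so large that $|g(at)-H(t)|\le\varepsilon$ for $|t|\ge\rho$.

Fix $x\in E$, and divide $I$ into three parts. Let $I_1$ contain the indices for which $\xi_i$ vanishes within distance $r$ of $x$. Then $\nu(I_1)\le\varepsilon$. For the other indices, $\xi_i$ has a constant sign $s_i$ on that ball. Put such an index in $I_2$ if $s_i\ell_i(x)\le\rho$, and in $I_3$ otherwise.

If $i\in I_2$, then by (1.6) we have $\xi_i(y)\ell_i(y)<0$ for at least $0.48|X_x|$ points $y\in X_x$. Averaging (1.4) over $X_x$ gives

$$\nu(I_2)\le\frac{100d^2V}n\le2\eta.$$

If $i\in I_3$, then $|g(a\ell_i(x))-H(\xi_i(x))|\le\varepsilon$. Consequently

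$$|f_1(x)-P(x)|\le(1+\|g\|_\infty)(2\eta+\varepsilon)+\varepsilon V.$$

Combine this with (1.5) and let $\varepsilon\to0$. Since $\eta\le\phi^{-1}(100Cd^2/n)$, we obtain (1.1). ∎

**Remark 1.4.** One can also limit the number of terms. Sample $M$ indices independently with probabilities proportional to $|c_i|$. As $x$ varies, the sets $\{i:\xi_i(x)\ge0\}$ and $\{i:\xi_i(x)\ell_i(x)\le0\text{ or }|\ell_i(x)|\le\rho\}$ form classes of Vapnik–Chervonenkis dimension $O(d)$. As in [1], the additional error is therefore $O((1+\|g\|_\infty)V\sqrt{d/M})$. For $\phi(t)=t$, $C=1$ and fixed $g$, accuracy $\varepsilon$ is thus reached with Barron's number $O(d/\varepsilon^2)$ of terms, supported on only $O(d^2/\varepsilon)$ knots.

We turn to optimality. Fix an o-minimal expansion of the real field, and let "definable" refer to it, with real parameters allowed. For example, the Pfaffian closure [23] contains all semialgebraic functions, $\exp$, $\arctan$ and the error function.

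We use the following facts from [6: Chapters 3, 4 and 6]: cell decomposition, definable choice, and the uniform bound on the number of components in a definable family. We also use the elementary rules for dimension, including $\dim(\overline Y\setminus Y)<\dim Y$ for definable $Y\ne\emptyset$.

**Definition 1.5.** A *tame family with $N$ non-linear parameters* is a set

$$\mathcal V=\bigcup_{\theta\in\mathbb R^N}V_\theta,\qquad V_\theta=\operatorname{span}\{v_1(\theta,\cdot),\dots,v_l(\theta,\cdot)\},$$

where $l$ is any finite number and the functions $v_j:\mathbb R^N\times E\to\mathbb R$ are definable.

No continuity in $\theta$ is required. A finite union of such families is contained in a single one, since the spanning functions can be pooled. For definable $g$, the set $K_n$ lies in a tame family with $nd+1$ non-linear parameters.

Let $\mathcal H$ denote the set of increasing homeomorphisms of $[0,1]$.

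**Theorem 1.6.** *Let $d=1$ and $N\ge1$, and let $\mathcal V$ be a tame family of continuous functions with $N$ non-linear parameters. Then every $f\in C[0,1]$ satisfies*

$$\sup_{h\in\mathcal H}\operatorname{dist}(f\circ h,\mathcal V)\ge\tfrac12\,\omega_N(f).\tag{1.7}$$

*If $g$ is continuous, definable and sigmoidal with $0\le g\le1$, equality holds for all $f$ when $V_\theta$ is spanned by $1,g(a(x-t_1)),\dots,g(a(x-t_{N-1}))$. If $\mathcal V$ may contain discontinuous functions, (1.7) holds with $\omega_{N+1}$ in place of $\omega_N$.*

Put $k=N$ in the continuous case and $k=N+1$ in the general case.

**Lemma 1.7.** *Let $M,\eta>0$. For each $t$ in a dense subset of $(0,1)^k$ there is $\delta>0$ with the following property. Every $F\in\mathcal V$ with $\|F\|\le M$ has oscillation at most $\eta$ on one of the intervals $[t_j-\delta,t_j+\delta]$.*

**Proof.** By Auerbach's lemma there are $e_1,\dots,e_l\in V_\theta$ of norm at most $1$ such that every bounded $F\in V_\theta$ equals $\sum a_ie_i$ with $|a_i|\le\|F\|$. This is a first-order condition, so the $e_i$ can be chosen definably in $\theta$. Put $\gamma=\eta/(3Ml)$. Let $T_\theta$ be the union of the boundaries in $[0,1]$ of the sets $\{e_i\le j\gamma\}$, where $i\le l$, $j\in\mathbb Z$ and $|j\gamma|\le1$. The sets $T_\theta$ are finite and form a definable family.

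Suppose that $F\in V_\theta$, $\|F\|\le M$, has oscillation greater than $\eta$ on an interval. Then some $e_i$ has oscillation greater than $3\gamma$ there, so the interval meets $T_\theta$. If $e_i$ is continuous, the interval contains two distinct points of $T_\theta$.

In the general case, the set $\bigcup_\theta T_\theta^{N+1}$ has dimension at most $N$. Any $t$ outside its closure has the required property.

In the continuous case, put

$$Y=\bigcup_\theta\{(u,v)\in T_\theta^N\times T_\theta^N:\ u_j\ne v_j\text{ for all }j\}.$$

Then $\dim Y\le N$, and $Y$ contains no point $(t,t)$. The set $\{t:(t,t)\in\overline Y\}$ therefore has dimension less than $N$. Any $t$ outside it has the required property. ∎

**Proof of Theorem 1.6.** Let $0<\lambda<\lambda'<\omega_k(f)$. Move from left to right, and cut whenever the oscillation since the last cut reaches $\lambda'$. At least $k$ cuts occur, since otherwise $\omega_k(f)\le\lambda'$. Hence there are points

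$$0<a_1<b_1<\dots<a_k<b_k<1\quad\text{with}\quad|f(b_j)-f(a_j)|>\lambda.\tag{1.8}$$

Apply Lemma 1.7 with $M=2\|f\|$. Take $t_1<\dots<t_k$ and $\delta$ small, and choose $h\in\mathcal H$ with $h(t_j-\delta)=a_j$ and $h(t_j+\delta)=b_j$. If $\|F\|>M$, then $\|f\circ h-F\|>\|f\|\ge\lambda/2$. Otherwise $F$ has oscillation at most $\eta$ on one of the $k$ intervals. Thus

$$\operatorname{dist}(f\circ h,\mathcal V)\ge\tfrac12(\lambda-\eta),\tag{1.9}$$

and the lower bounds follow.

For the equality, take an optimal partition for $f\circ h$, with interior points $t_1,\dots,t_{N-1}$. Let $m_i$ be the midpoint of the range of $f\circ h$ on the $i$-th interval, and put

$$F_a=m_1+\sum_{i=1}^{N-1}(m_{i+1}-m_i)\,g(a(x-t_i)).$$

As $a\to\infty$, the function $F_a$ tends to the corresponding step function, uniformly away from the knots. Near $t_i$ it is, up to $o(1)$, a convex combination of $m_i$ and $m_{i+1}$. Both numbers are within $\frac12\omega_N(f\circ h)=\frac12\omega_N(f)$ of $f(h(t_i))$. By continuity of $f\circ h$, we get $\limsup\|f\circ h-F_a\|\le\frac12\omega_N(f)$. ∎

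**Corollary 1.8.** *Let $\phi$ be convex and $N\ge1$. Every tame family on $[0,1]^d$ with $N$ non-linear parameters satisfies*

$$\sup_{f\in R(\phi,C)}\operatorname{dist}(f,\mathcal V)\ge\tfrac12\,\phi^{-1}\Big(\frac C{N+1}\Big).$$

*For $d=1$, the least worst-case error on $\{f\in C[0,1]:V_\phi(f)\le C\}$, among such families consisting of continuous functions, is exactly $\frac12\phi^{-1}(C/N)$.*

**Proof.** By (1.8), $k\phi(\omega_k(u))\le V_\phi(u)$ for all $u$ and $k$. Let $u$ be a zigzag with $k$ monotone pieces, each of height $\eta=\phi^{-1}(C/k)$. Then $\omega_k(u)=\eta$. Convexity gives $\phi(t)\le t\phi(\eta)/\eta$ for $t\le\eta$, so $V_\phi(u)\le C$. Now consider $f(x)=u(h(x_1))$ and apply Theorem 1.6 on an edge of the cube. ∎

For convex $\phi$ we have $\phi^{-1}(Lt)\le L\phi^{-1}(t)$ when $L\ge1$. So for fixed $d$ and definable $g$, the sets $K_n$ attain the optimal order among all tame families. We do not determine the optimal dependence on $d$.

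## 2. Further results

**Example 2.1.** Let $f(x)=c+\int H(w\cdot x+b)\,d\mu(w,b)$ be continuous on $E$, where $\mu$ is a signed measure on $\{|w|=1\}\times\mathbb R$ of total variation $C$. The averages $\int_Ef((1-\varepsilon)x+\varepsilon y)\,dy$ tend uniformly to $f$. For fixed $\varepsilon$, this averaging turns the Heaviside functions into equicontinuous monotone ridge functions with values in $[0,1]$. Hence $f\in R(\phi,C)$ with $\phi(t)=t$, and

$$\operatorname{dist}(f,K_n)\le100\,(3+2\|g\|_\infty)\,\frac{Cd^2}n.$$

The bound does not depend on the modulus of continuity of $f$. For $d=1$ it is the estimate of Gao and Xu, up to the constant.

One change of variable can serve for all $N$ at once.

**Theorem 2.2.** *For each $N\in\mathbb N$, let $\mathcal V_N$ be a tame family of continuous functions on $[0,1]$ with $N$ non-linear parameters. For every $f\in C[0,1]$ there is $h\in\mathcal H$ such that*

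$$\operatorname{dist}(f\circ h,\mathcal V_N)\ge\tfrac13\,\omega_{8N}(f)\qquad(N\in\mathbb N).$$

*In particular, let $g$ be a continuous definable sigmoidal function and $p\ge1$. Then $\operatorname{dist}(f\circ h,G_n)=O(n^{-1/p})$ for every $h\in\mathcal H$ if and only if $f$ has property (P) with $\phi(t)=t^p$ and some $C$.*

**Proof.** Assume that $f$ is not constant. At stage $j=0,1,\dots$ we prescribe $h$, preserving order, at no more than $2^{j+1}+2$ new points. So at most $3\cdot2^j$ interior values are prescribed before stage $j$.

Put $\omega=\omega_{4\cdot2^j}(f)>0$. By (1.8) there are $4\cdot2^j$ disjoint intervals across which $f$ changes by more than $\frac56\omega$. At least $2^j$ of them contain no prescribed value. Apply Lemma 1.7, with $M=2\|f\|$ and $\eta=\omega/6$, to a tame family of continuous functions with $2^j$ non-linear parameters which contains $\mathcal V_1,\dots,\mathcal V_{2^j}$.

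By density, the points $t_i$ can be chosen in the right order and in the right gaps between the points already used. Prescribe $h(t_i\pm\delta)$ as in the proof of Theorem 1.6. By (1.9), every extension of $h$ gives error at least $\omega/3$ for all $N\le2^j$. Finish the stage by adding the $j$-th rational of $(0,1)$ to the domain and to the range.

We obtain an increasing bijection between dense sets, which extends to some $h\in\mathcal H$. Choosing $j$ with $N\le2^j<2N$ proves the estimate. The last assertion follows from it and from [14], because $G_n$ has $2n+2$ non-linear parameters and (P) is invariant under $\mathcal H$. ∎

The remaining two theorems use a standard fact, whose proof is short.

**Lemma 2.3.** *Given a definable family of subsets of $\mathbb R^d$ and $\alpha>0$, there is $\kappa\in(0,1)$ with the following property. If a member of the family fills a proportion at least $\alpha$ of an axis-parallel cube of side $r$, then it contains a subcube of side $\kappa r$.*

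**Proof.** After enlarging the family by rescaled copies, we may assume that the cube is $E$. Let $S_0$ be the intersection of the member with $E$. Put $S_j=\{x:x+[0,\kappa]e_j\subset S_{j-1}\}$, where $e_j$ is the $j$-th coordinate vector. All these sets lie in one definable family, with $\kappa$ as a further parameter. So each meets every line in at most $b$ intervals or points, with $b$ independent of $\kappa$.

By Fubini's theorem, $S_{j-1}\setminus S_j$ has measure at most $b\kappa$. If $db\kappa<\alpha$, there is $x\in S_d$, and then $x+[0,\kappa]^d\subset S_0$. ∎

The method of Section 1 is not confined to half-spaces. In the next theorem $\psi$ may be, for instance, a Gaussian with variable centre and covariance, or a deep network with bounded output.

**Theorem 2.4.** *Let $\psi:\mathbb R^D\times E\to[0,1]$, $D\ge1$, be definable, with each $\psi(\xi,\cdot)$ continuous. For each $N\in\mathbb N$ there is a tame family $\mathcal V$ of possibly discontinuous functions, with $N$ non-linear parameters, such that*

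$$\operatorname{dist}(f,\mathcal V)\le\frac{50\,dD^2}N$$

*for every $f$ in the closed convex hull of the functions $\psi(\xi,\cdot)$.*

**Proof.** Assume that $N\ge2$ and that $f$ is a finite convex combination. Let $\mathcal S_0$ be the list of indicators of the sets $\{\psi\ge j/N\}$, $1\le j\le N$. Within $1/N$, the function $f$ is a convex combination $\sum\nu_i\chi_i(\xi^i,\cdot)$ with $\chi_i\in\mathcal S_0$.

We define finite lists $\mathcal S_r$ of definable $\{0,1\}$-valued functions of $(\xi_{r+1},\dots,\xi_D,p_1,\dots,p_r,x)$, where $p_j\in E$. Write $\chi\in\mathcal S_{r-1}$ as $\chi(t,\sigma,x)$, where $t=\xi_r$ and $\sigma$ stands for the other parameters. The discontinuities $\beta_1(\sigma,x)<\beta_2(\sigma,x)<\cdots$ of $\chi(\cdot,\sigma,x)$ are definable and bounded in number. Let $\mathcal S_r$ consist of all the functions

$$\chi(\beta_j(\sigma,p_r),\sigma,x),\qquad\chi(\beta_j(\sigma,p_r)-0,\sigma,x),\qquad\chi(+\infty,\sigma,x),$$

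set equal to zero where undefined.

Let $\theta$ list $\lfloor(N-1)/d\rfloor$ points of $E$. Let $V_\theta$ be spanned by the members of $\mathcal S_D$, with each $p_j$ one of these points or the origin. This family does not depend on $f$.

Let $X\subset E$ be finite, and put $k=(N-1)/(dD)$. We change the terms of the combination in $D$ stages. Suppose that before stage $r$ the $i$-th term is $\chi(t,\sigma,\cdot)$ with $\chi\in\mathcal S_{r-1}$. Let $t_i(x)$ be the first discontinuity of $\chi(\cdot,\sigma,x)$ in $[t,\infty)$, or $+\infty$ if there is none. Take $A_r$ from Lemma 1.2.

If $t_i(A_r)=t$, keep the term. Otherwise replace it by its limit from the left at $t_i(A_r)$. In both cases the result is a member of $\mathcal S_r$ with $p_r\in A_r\cup\{0\}$, and its value at $x$ is unchanged unless $t_i(x)<t_i(A_r)$. After $D$ stages we have $\theta$ and $F\in V_\theta$ with

$$|f-F|\le\frac1N+\frac{24D}k\le\frac{49\,dD^2}N\quad\text{on }X.\tag{2.1}$$

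It remains to pass from $X$ to $E$. The $l$ spanning functions of $V_\theta$ are simultaneously constant on a proportion at least $2^{-l}$ of any cube in $E$. By Lemma 2.3, they are constant on a subcube of relative side $\kappa$, with $\kappa$ independent of $\theta$. For $x\in E$ and $\delta\in(0,1)$, choose definably a cube of side $\delta$ in $E$ containing $x$, and the centre $\pi_{\theta,\delta}(x)$ of such a subcube. The spaces $\{F\circ\pi_{\theta,\delta}:F\in V_\theta\}$ form a tame family $\mathcal V$ with at most $N$ non-linear parameters.

Given $f$, choose $\delta$ so that $f$ has oscillation at most $1/N$ on cubes of side $\delta$. Then choose $X$ meeting every cube of side $\kappa\delta$ in $E$. Now (2.1) gives $\|f-F\circ\pi_{\theta,\delta}\|\le50dD^2/N$. ∎

Finally we consider the other usual meaning of bounded variation in several variables, together with its Sobolev analogues. Let

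$$s\in\mathbb N,\qquad1\le q<\frac ds,\qquad\frac1p=\frac1q-\frac sd.\tag{2.2}$$

Let $S$ be the best constant in the Sobolev inequality $\|f\|_p\le S\|\nabla^sf\|_q$ on $C_c^\infty(\mathbb R^d)$. As is well known, the inequality persists for $f\in L_p$ with $\nabla^sf\in L_q$, or with $\nabla^sf$ a finite measure if $q=1$. Put

$$W=\{f\in C_c^\infty((0,1)^d):\|\nabla^sf\|_q\le1\}.$$

**Theorem 2.5.** *Assume (2.2). Let $N\ge0$ and $m=\lfloor N/(d+1)\rfloor$. Then*

$$\inf_{\mathcal V}\,\sup_{f\in W}\operatorname{dist}_{L_p(E)}(f,\mathcal V)=S\gamma_m,\qquad\gamma_m=\max_{k\in\mathbb N,\ k>m}\frac{(k-m)^{1/p}}{k^{1/q}},\tag{2.3}$$

*where the infimum is over all tame families with $N$ non-linear parameters.*

For $N=0$ this is the known maximal non-compactness of the embedding; see [11]. The upper bound uses the idea of profile decomposition [21, 8, 12].

**Proof.** Give $\mathbb H=\mathbb R^d\times(0,\infty)$ its hyperbolic metric. Balls of a fixed radius form a semialgebraic family. For $z=(y,\delta)\in\mathbb H$ put

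$$Q_z=y+[-\delta,\delta]^d,\qquad T_zu(x)=\delta^{-d/p}u\big((x-y)/\delta\big).$$

The operator $T_z$ preserves $\|u\|_p$ and $\|\nabla^su\|_q$.

*Step 1: where a tame family can concentrate.* Fix $\mathcal V$, $k>m$, $\alpha\in(0,1)$ and $u\in C_c^\infty((-1,1)^d)$ with $\|\nabla^su\|_q=1$. Put $M=2k^{1/p}\|u\|_p$. We claim that there are $R>0$ and a definable family of finite sets $Z_\theta\subset\mathbb H$ such that:

$(*)$ If $F\in V_\theta$, $\|F\|_p\le M$, and $|F|\ge\alpha\delta^{-d/p}$ on a proportion at least $\alpha$ of $Q_z\subset E$, then $z$ is within distance $R$ of $Z_\theta$.

Put

$$P_c(F)=\{z:Q_z\subset E,\ |F|\ge c\,\delta^{-d/p}\text{ on }Q_z\}.$$

If finitely many points $z_j\in P_c(F)$ are $1$-separated, then each $x$ lies in a bounded number of the cubes $Q_{z_j}$ of each dyadic size. Hence $c^p\sum_j\delta_j^{-d}1_{Q_{z_j}}\le C_d|F|^p$. Integrating, we see that for $\|F\|_p\le M$ the set $P_c(F)$ is covered by a number $L(c)$ of unit balls which does not depend on $F$.

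Let $\kappa(\cdot)$ be given by Lemma 2.3 for the sets $\{|F|\ge t\}$, $F\in\mathcal V$. Put

$$c_1=\alpha\,\kappa(\alpha)^{d/p},\qquad c_2=\frac{c_1}l\,\kappa(1/l)^{d/p},\qquad L=L(c_2).$$

Call $F$ admissible if $P_{c_2}(F)$ is covered by $L$ unit balls. This condition is definable, and it holds when $\|F\|_p\le M$. Let $P_\theta$ be the union of the sets $P_{c_1}(F)$ over all admissible $F\in V_\theta$.

From finitely many admissible functions in $V_\theta$, select a basis $(e_i)$ of their span whose determinant has maximal modulus. By Cramer's rule, each of these functions satisfies $|F|\le\sum|e_i|$. If $z\in P_{c_1}(F)$, then some $|e_i|$ is at least $c_1\delta^{-d/p}/l$ on a proportion $1/l$ of $Q_z$. By Lemma 2.3, $z$ is then within a fixed distance $R_0$ of $P_{c_2}(e_i)$.

So every finite subset of $P_\theta$ is covered by $lL$ balls of radius $R_0+1$. Taking a maximal separated subset, we see that $P_\theta$ itself is covered by $lL$ balls of radius $2R_0+3$. Choose their centres definably and let them form $Z_\theta$. Under the hypotheses of $(*)$, Lemma 2.3 places $z$ within a fixed distance of $P_{c_1}(F)\subset P_\theta$. This proves the claim.

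*Step 2: the lower bound.* Let $Z\subset\mathbb H^k$ consist of the tuples which have at least $m+1$ entries in one set $Z_\theta$. Then

$$\dim Z\le N+(k-m-1)(d+1)<k(d+1).$$

Order the coordinates as $(y,\delta_1,\dots,\delta_k)$, where $y=(y_1,\dots,y_k)$. Take a cell decomposition compatible with $Z$ and with the sets $\{\delta_j>0\}$. Choose an open cell $U\subset\mathbb R^{kd}$ containing a tuple $y^*$ of distinct interior points of $E$. Passing successively to the band immediately above $\delta_j=0$, we get an open cell

$$\{y\in U,\ 0<\delta_j<\beta_j(y,\delta_1,\dots,\delta_{j-1})\text{ for }1\le j\le k\}.$$

Each $\beta_j$ is positive and continuous, or is $+\infty$. Being open, this cell misses $Z$.

Choose disjoint closed cubes in $E$ centred at the $y_j^*$, with product $U_0\subset U$. Then choose $\delta_1^*,\dots,\delta_k^*$ in turn. We require that $e^R\delta_j^*$ be less than half the side of the $j$-th cube, and less than the minimum of $\beta_j$ on the compact set $U_0\times\prod_{i<j}[e^{-R}\delta_i^*,e^R\delta_i^*]$. The product of the closed $R$-balls around the points $z_j=(y_j^*,\delta_j^*)$ then misses $Z$. Hence, for every $\theta$, at most $m$ of the $z_j$ are within distance $R$ of $Z_\theta$.

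Put $f=\sum_{j=1}^kT_{z_j}u$, so that $k^{-1/q}f\in W$. If $F\in\mathcal V$ and $\|F\|_p\le M$, then $(*)$ shows that

$$\|f-F\|_{L_p(Q_{z_j})}\ge\|u\|_p-2^{d/p}\big(\alpha+\alpha^{1/p}\|u\|_\infty\big)$$

for at least $k-m$ of the disjoint cubes $Q_{z_j}$. If $\|F\|_p>M$, then $\|f-F\|_p\ge k^{1/p}\|u\|_p$. Since $\mathcal V$ is a cone, letting $\alpha\to0$ and varying $u$ and $k$ proves the inequality $\ge$ in (2.3).

*Step 3: reduction to finitely many cubes.* Let $\chi$ be the indicator of $[-1,1]^d$. We show that for each $\varepsilon>0$ there is $J$ such that every $f\in W$ is within $\varepsilon$, in $L_p(\mathbb R^d)$, of a sum

$$\sum_{i=1}^Ja_iT_{z_i}\chi,\qquad|a_i|\le J.\tag{2.4}$$

In this step $C$ depends only on $d,s,q$. Define $q_1\in[1,p)$ by $1/q_1=1/p+1/d$. Then $\|\nabla f\|_{q_1}\le C$. Consider Maz'ya's truncations

$$f_i=\operatorname{sign}(f)\min\{(|f|-2^i)_+,2^i\}\qquad(i\in\mathbb Z).$$

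Their sum is $f$ and their gradients are disjointly supported, so $\sum\|f_i\|_p^{q_1}\le C$. For every $I\subset\mathbb Z$ we have $|\sum_{i\in I}f_i|\le3\sup_{i\in I}|f_i|$ pointwise. Therefore the sum of those $f_i$ with $\|f_i\|_p\le\sigma$ has norm at most $C\sigma^{1-q_1/p}$, and at most $C\sigma^{-q_1}$ indices remain.

For each remaining index put $v(x)=2^{-i}f_i(2^{-ip/d}x)$. Then $|v|\le1$, $\|v\|_1\le C$ and $\|\nabla v\|_{q_1}\le C$. Replace $v$ by its averages on a grid of cubes of side $\tau<1$. By Poincaré's inequality the $L_p$ error is at most $C\tau^{q_1/p}$. Discarding the averages of modulus less than $\tau$ costs at most $C\tau^{1-1/p}$, and leaves at most $C\tau^{-d-1}$ cubes. Choosing first $\sigma$ and then $\tau$ small gives (2.4).

*Step 4: the upper bound.* Let $U_r$ be spanned by the indicators of the dyadic cubes of side $2^{-r}$ in $[-r,r]^d$. The spaces $\sum_{j=1}^mT_{z_j}U_r$, restricted to $E$, form a tame family $\mathcal V_r$ with $m(d+1)\le N$ non-linear parameters. Suppose that, for some $\varepsilon>0$ and all $r$, there is $f_r\in W$ whose distance from $\mathcal V_r$ exceeds $S\gamma_m+3\varepsilon$.

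Apply (2.4) to each $f_r$, pass to a subsequence, and group the points which stay at bounded hyperbolic distance from each other. We get a finite sum

$$f_r=\sum_jT_{z_{j,r}}\psi_j+e_r,\qquad\limsup_r\|e_r\|_p\le\varepsilon,$$

with fixed $\psi_j\in L_p$, in which the mutual distances of the points $z_{j,r}=(y_{j,r},\delta_{j,r})$ tend to infinity. We may assume that $T_{z_{j,r}}^{-1}f_r$ converges weakly in $L_p$ to some $\varphi_j$. Then $T_{z_{j,r}}^{-1}e_r$ converges weakly to $\varphi_j-\psi_j$.

We may also assume that each of the sequences $\delta_{i,r}/\delta_{j,r}$ and $(y_{i,r}-y_{j,r})/\delta_{j,r}$ converges or tends to infinity. Let $D_j$ be the finite set of finite limits of the latter, as $i$ varies. If $O_j$ are bounded open sets whose closures miss $D_j$, then the sets $y_{j,r}+\delta_{j,r}O_j$ are disjoint for large $r$. By weak lower semicontinuity, on letting $O_j$ exhaust $\mathbb R^d\setminus D_j$, we obtain

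$$\sum_j\|\nabla^s\varphi_j\|_q^q\le1,\qquad\sum_j\|\varphi_j-\psi_j\|_p^p\le\varepsilon^p.\tag{2.5}$$

For $q=1$ we have used that the measure $\nabla^s\varphi_j$ has no atoms. To see this, test it against a smooth bump of height $1$ on a shrinking ball $B$. Since $d(1-1/p)=s$, the result is $O(\|\varphi_j\|_{L_p(B)})$, which tends to zero.

Number the terms so that $b_j=\|\nabla^s\varphi_j\|_q^q$ is non-increasing. By (2.5), the sequence $(b_j)$ is a convex combination of zero and of sequences whose first $k$ entries equal $1/k$ and whose other entries vanish. As $\sum_{j>m}b_j^{p/q}$ is convex in $(b_j)$, it is at most $\gamma_m^p$.

For $j\le m$, the distance from $\psi_j$ to $U_r$ tends to zero. By the disjointness above, the $p$-th powers of the norms of the other terms add in the limit. The Sobolev inequality and (2.5) now give

$$\limsup_r\operatorname{dist}_{L_p(E)}(f_r,\mathcal V_r)\le\varepsilon+\Big(\sum_{j>m}\|\psi_j\|_p^p\Big)^{1/p}\le2\varepsilon+S\gamma_m.$$

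This contradiction proves (2.3). ∎

**Remark 2.6.** Let $d=2$ and $s=q=1$. The closure of $W$ in $L_2$ consists of the functions on $\mathbb R^2$ which vanish outside the square and have total variation at most $1$. Here $S=1/(2\sqrt\pi)$, and for $N\ge3$ the value in (2.3) is

$$\frac1{4\sqrt{\pi\lfloor N/3\rfloor}}.$$

So the rate $N^{-1/2}$ of Haar thresholding [4] cannot be improved by any tame family.

In general, all feed-forward networks with at most $N$ weights and biases and a fixed definable activation lie in one tame family with $N$ non-linear parameters. Under (2.2), their worst-case error on $W$ in $L_p$ is therefore at least $cN^{-s/d}$. In every $L_r$ with $1\le r<p$, deep ReLU networks reach $N^{-2s/d}$ [19]. At the critical exponent this doubling of the rate is impossible, for every depth and every definable activation.
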